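# Goal-Directed and Canonical Proof Search for the Core Logic of Beluga

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a goal-directed proof calculus for the core logic of the proof assistant Beluga, extended with products and existential types. Case analysis and recursion are not primitives of this logic, and recursive types are treated as atoms. Schwartzentruber and Pientka gave a focusing calculus for the core that is complete for provability. It reasons forward from assumptions unrelated to the goal, and it can derive infinitely many variants of one program. In our calculus an assumption is used only when its conclusion is the current atomic goal. We prove that derivations are in bijection with the βη-equivalence classes of programs, and that distinct derivations have distinct denotations in a set-theoretic model. Once empty case analysis and its η-law are added, there is a signature for which no effective calculus has this uniqueness property.

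## 1 Introduction

A mechanized proof gives strong evidence that a programming language behaves as intended, but much of the effort goes into routine cases. A procedure that discharges such cases should overlook no proof. It should also let the goal determine which assumptions it tries, and it should avoid exploring one argument many times.

Several systems support these developments through higher-order abstract syntax (HOAS), among them Twelf [18], Abella [9] and Beluga [20]. Beluga has two levels. Formal systems are specified in the logical framework LF [11], and their properties are proved by programs over contextual LF objects. A box type connects the levels.

Schwartzentruber and Pientka [25] gave a focusing calculus for the core of this logic and proved that it derives the same sequents as a cut-free sequent calculus. Its LF level is goal-directed, but its computation level is not. Any assumption may be applied, after which a *blur* rule stores the result and returns to the unchanged goal. Such steps may be useless, repeated or permuted.

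In this paper we show that forward steps can be removed altogether. We let an LF goal backchain directly on a computation-level assumption. The resulting calculus, given in Section 2.3, strengthens the soundness and completeness theorem of [25] in three ways.

- **It is goal-directed at both levels.** It has no blur rule and no left inversion phase.
- **It is complete for programs, without redundancy.** Every program, with or without cuts, is βη-equivalent to the program of exactly one derivation. Distinct derivations are semantically distinct, so no derivation can be removed without losing a program.
- **It covers a larger logic.** Products and existential types may occur anywhere, including in the conclusions of assumptions.

As in [25], case analysis and induction are not rules of the logic. They may be supplied as assumptions. Section 3.2 shows that the uniqueness result cannot be extended to empty case analysis with its η-law.

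## 2 The logic of Beluga

We start from an example, then define the logic and its programs, and finally give the calculus and its metatheory.

### 2.1 Encoding a meta-theorem

We borrow an example from [25]. An LF signature declares families `step`, `steps`, `val` and `halts` over lambda-terms. With implicit arguments omitted, two of its constants are

```
sstep   : step M M' → steps M' M'' → steps M M''
halts/m : steps M M' → val M' → halts M
```

We wish to prove that halting is closed under expansion:

ΠM. ΠM′. ⌈step M M′⌉ → ⌈halts M′⌉ → ⌈halts M⌉.

The proof inverts the second premise, a step that the tactic of [25] performs outside its focusing calculus. With existential types, the inversion principle is an ordinary assumption:

inv : ΠM. ⌈halts M⌉ → ΣL. ⌈steps M L⌉ × ⌈val L⌉.

A Beluga program must call `inv` and bind its results before it builds an LF object. We will build the LF object first and call `inv` when a subgoal requires it. The difficulty is that the witness L occurs in the types of other subgoals, although nothing has bound it yet.

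### 2.2 Theoretical foundation

#### 2.2.1 Grammar

Fix a finite well-formed LF signature 𝒮. We use contextual LF in canonical (β-normal, η-long) form, with hereditary substitution. Syntax is taken up to renaming of bound variables.

```
Atomic types   P,Q ::= a M₁…Mₙ
Types          A,B ::= P | Πx:A.B
Terms          M   ::= λx.M | x M₁…Mₙ | c M₁…Mₙ | u[σ]
Substitutions  σ   ::= · | wk_ψ | σ,M
Contexts       Ψ,Φ ::= · | ψ | Ψ,x:A
Meta-types     U   ::= (Ψ ⊢ P) | G
Meta-objects   C   ::= (Ψ̂ ⊢ M) | Ψ
```

Here Ψ̂ lists the variables of Ψ, and a schema G is a finite sum of closed elements ∃Φ.A. A meta-context Δ declares *contextual variables* X, which are meta-variables u or context variables ψ.

We adopt two conventions. First, every constant and LF variable may be a head, as in LF typing. We read the calculi of [25] in the same way when comparing with them. Their figures leave focusing on constants implicit and prevent dependently bound parameters from closing a goal.

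Second, each entry of a context used as a meta-object records its schema element and the terms instantiating that element. The record is erased when the context is substituted into a contextual type, so it does not affect provability in the core.

We use the following standard properties of contextual LF [16, 19, 4].

- **(L1)** Typing Δ ⊩ C ⇐ U is syntax-directed. A derivation is determined by its conclusion and consults Δ only at variables occurring in C. All contextual variables of C are declared in Δ.
- **(L2)** Well-typed meta-substitutions preserve well-formedness and typing, and they compose.
- **(L3)** Each variable X:U generates an object of type U, namely (Ψ̂ ⊢ u[id]) or ψ, which we also write X. A meta-substitution θ sends it to θ(X). Substituting such objects for variables is textual renaming, which commutes with LF substitution.

The computation level has the following syntax.

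```
Classifiers  T ::= U | τ
Types        τ ::= d C₁…Cₙ | 1 | Πz:T.τ | Σz:T.τ
Arguments    e ::= C | E
Programs     E,F ::= y | λz.E | E e | () | ⟨e,E⟩ | let ⟨z,y⟩ = E in F
Contexts     Θ ::= · | Θ,z:T
```

The variable z is contextual if T is a meta-type. Otherwise it is a program variable, which cannot occur in types, and we write → and × for Π and Σ. Each atomic family d has a fixed telescope of meta-types as indices. A context Θ merges the two contexts Δ and Γ of [25].

We define ⌈U⌉ = ΣX:U.1 and box C = ⟨C,()⟩, and write let box for the corresponding let. The *core* of [25] consists of the types built from ⌈Ψ ⊢ P⌉ by Π and →. We omit an empty Ψ.

The *degree* of a classifier is given by |U| = 0, |d C₁…Cₙ| = |1| = 1, and |Πz:T.τ| = |Σz:T.τ| = |T| + |τ| + 1. Substitution preserves it.

#### 2.2.2 Programs and their equivalence

Meta-objects are typed in the contextual part of Θ. A program variable has its declared type, and () has type 1. The other rules follow.

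```
  Θ,z:T ⊢ E : τ           Θ ⊢ E : Πz:T.τ   Θ ⊢ e : T
─────────────────         ──────────────────────────
Θ ⊢ λz.E : Πz:T.τ              Θ ⊢ E e : [e/z]τ

Θ ⊢ e : T   Θ ⊢ E : [e/z]τ      Θ ⊢ E : Σz:T.τ   Θ,z:T,y:τ ⊢ F : τ₀
──────────────────────────      ───────────────────────────────────
    Θ ⊢ ⟨e,E⟩ : Σz:T.τ              Θ ⊢ let ⟨z,y⟩ = E in F : τ₀
```

In the last rule τ₀ is well formed in Θ, and we call E the *scrutinee*. Abstractions and pairs carry type annotations, which we do not display, so typing derivations are unique.

Equivalence ≡ is the least typed congruence containing the well-typed instances of these laws, with the usual freshness conditions:

```
(βΠ)  (λz.E) e ≡ [e/z]E
(ηΠ)  E ≡ λz. E z
(βΣ)  let ⟨z,y⟩ = ⟨e,E⟩ in F ≡ [e/z,E/y]F
(ηΣ)  [E/w]F ≡ let ⟨z,y⟩ = E in [⟨z,y⟩/w]F
(η1)  E ≡ ()
```

A *model* consists of a directed union D of finite well-formed meta-contexts, together with a set for each atomic computation type over D. The set ⟦U⟧ consists of the meta-objects of type U over D, and ⟦1⟧ is a singleton. By recursion on degree, Π and Σ denote the full set-theoretic product and sum of the sets ⟦[s/z]τ⟧ for s ∈ ⟦T⟧. Here [s/z]τ = τ when z is a program variable.

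An environment γ assigns values to the variables of Θ. A meta-object denotes its instance under γ, and programs denote functions and pairs as usual. By (L2), (L3) and induction on E, we have ⟦[e/z]E⟧γ = ⟦E⟧(γ, z ↦ ⟦e⟧γ). Hence the five laws hold in every model.

**Lemma 1 (Sharing).** *Let Θ ⊢ E : Σz:T.τ and Θ ⊢ F : τ₀. Mark any number of lets in F whose scrutinee is E. Obtain F′ by replacing each marked let by its body and renaming its variables to fresh z, y. Then F ≡ let ⟨z,y⟩ = E in F′.*

*Proof.* Replace the marked scrutinees by a fresh variable w. Apply (ηΣ), and then (βΣ) at each marked let. ∎

*Normal programs* N and *neutral programs* R are the well-typed programs of the forms

```
N ::= λz.N | () | ⟨n,N⟩ | let ⟨z,y⟩ = R in N | R  (R of atomic type)
R ::= y | R n
n ::= C | N
```

These can be checked bidirectionally, so their annotations are determined by the context and the goal. We ignore annotations when speaking of their free variables. By (L1), checking consults only variables that occur. Unused declarations can therefore be removed whenever the context and goal remain well formed.

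**Lemma 2 (Normalization).** *From every well-typed program one can compute an equivalent normal program.*

*Proof.* We use hereditary substitution [27]. Let Cut(T) say that if n : T and N are normal, then [n/z]N is equivalent to a normal program. If Cut holds below the degree of the type of a normal program N₀, we have two consequences.

(i) *N₀ n has a normal equivalent.* The program N₀ is a sequence of lets around an abstraction. Move the lets out by Lemma 1, then use (βΠ) and Cut at the domain.

(ii) *let ⟨z,y⟩ = N₀ in N has a normal equivalent.* Now N₀ is a sequence of lets around a pair. Move them out, then use (βΣ) and Cut at each component.

We prove Cut(T) by induction on |T| and then on N. If T is a meta-type, substitution preserves normality by (L2). Otherwise the inner induction handles every construct except a neutral program z n₁…nₖ. There we normalize the substituted arguments by the inner induction and apply (i) k times. If the neutral program is a scrutinee, we also normalize the body by the inner induction and apply (ii). Every cut needed by (i) and (ii) has degree below |T|.

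Next, each neutral R has a normal equivalent η(R), by induction on degree. At atomic, unit, Π and Σ types respectively, take

R,  (),  λz.η(R η(z)),  let ⟨z,y⟩ = R in ⟨η(z),η(y)⟩,

where η(X) = X. The lemma follows by induction on the program, using η for variables, (i) for applications and (ii) for lets. ∎

### 2.3 Goal-directed proof system

The calculus refers to the result of using an assumption by the term that produced it. Its proof terms are

```
Focus terms    K ::= z | K v | K.1 | K.2
Uniform terms  V ::= K | λz.V | () | ⟨v,V⟩
Arguments      v ::= C | V
```

Inside meta-objects and types, a focus term may now be the *name* of a contextual variable. Thus K.1[σ] is an LF term. Names have no free LF variables and are compared syntactically. LF substitution and instantiation of a type's bound variables treat names as indivisible. The size and the free variables of a term do count the contents of its names.

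A *world* W is a list of declarations z:T in this extended syntax. Syntax without compound names is *ordinary*, and Θ always denotes an ordinary well-formed context. Figure 1 gives the rules.

```
Focus:  W > K : T

  z:T ∈ W              W > K : Πz:T.τ    W ⟹ v : T
 ───────── hyp         ─────────────────────────── ΠL
 W > z : T                  W > K v : [v/z]τ

 W > K : Σz:T.τ             W > K : Σz:T.τ
 ────────────── ΣL₁       ────────────────── ΣL₂
  W > K.1 : T             W > K.2 : [K.1/z]τ

Computation goals:  W ⟹ V : τ

  W,z:T ⟹ V : τ             W ⟹ v : T    W ⟹ V : [v/z]τ
 ───────────────── ΠR       ─────────────────────────── ΣR
 W ⟹ λz.V : Πz:T.τ              W ⟹ ⟨v,V⟩ : Σz:T.τ

                            W > K : d C₁…Cₙ
 ────────── 1R              ─────────────── atom
 W ⟹ () : 1                 W ⟹ K : d C₁…Cₙ

Meta-object goals:  W ⟹ C : U

       W;Ψ ⟹ M : P                              W > K : G
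 ───────────────────── level     ─────────      ───────── ctx
 W ⟹ (Ψ̂ ⊢ M) : (Ψ ⊢ P)          W ⟹ · : G      W ⟹ K : G

 W ⟹ Ψ : G    ∃Φ.A in G    W;Ψ ⟹ σ : Φ
 ─────────────────────────────────────
         W ⟹ (Ψ, x:[σ]A) : G

LF goals:  W;Ψ ⟹ M : A  and  W;Ψ ⟹ σ : Φ

   W;Ψ,x:A ⟹ M : B        W > K : (Φ ⊢ Q)   W;Ψ ⟹ σ : Φ   [σ]Q = P
 ───────────────────      ──────────────────────────────────────── meta
 W;Ψ ⟹ λx.M : Πx:A.B                  W;Ψ ⟹ K[σ] : P

 h : Πx₁:A₁…Πxₙ:Aₙ.Q in 𝒮 or Ψ        [M₁/x₁,…,Mₙ/xₙ]Q = P
 W;Ψ ⟹ Mᵢ : [M₁/x₁,…,Mᵢ₋₁/xᵢ₋₁]Aᵢ  for each i
 ────────────────────────────────────────────────────────── head
                    W;Ψ ⟹ h M₁…Mₙ : P

                 Ψ begins with K      W;Ψ ⟹ σ : Φ    W;Ψ ⟹ M : [σ]A
 ───────────     ───────────────      ─────────────────────────────
 W;Ψ ⟹ · : ·     W;Ψ ⟹ wk_K : K           W;Ψ ⟹ (σ,M) : (Φ,x:A)
```

*Figure 1: The goal-directed calculus.*

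Only the rules atom, ctx and meta start a focus, and each requires it to end in the current goal. The type family at the end of a focus depends only on the assumption and the sequence of left rules. An assumption that cannot produce the goal's family is therefore rejected before any of its premises is attempted.

The first premise of meta has no access to Ψ. This keeps LF variables out of computations and will allow us to move computations out of LF objects.

**Theorem 1 (Soundness).** *Let τ be an ordinary type, well formed in Θ. From a derivation of Θ ⟹ V : τ one can compute a normal program hoist(V) with Θ ⊢ hoist(V) : τ.*

**Theorem 2 (Completeness and uniqueness).** *Let τ be an ordinary type, well formed in Θ.*

*a) If Θ ⊢ E : τ, one can compute a derivation of Θ ⟹ V : τ with E ≡ hoist(V).*

*b) This derivation is unique. Thus hoist induces a bijection between the derivations of τ in Θ and the ≡-classes of programs of type τ in Θ.*

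*c) There are a model and an environment, depending only on Θ, in which the programs of distinct derivations of τ have distinct denotations.*

### 2.4 Proofs of soundness and completeness

We translate normal programs to derivations by inlining their lets. We show that this translation is onto, and that it identifies two programs exactly when they are equivalent.

Let W⁺ be the set of declarations K:U such that W > K : U. A classifier is *over W* if it is well formed in a finite well-formed meta-context drawn from W⁺. Its bound variables are fresh, so they never occur inside names. We consider only worlds in which each classifier is over the preceding declarations, and only goals over the current world.

**Lemma 3 (Names are variables).**

*a) A focus term has at most one type. A derivation is determined by its conclusion, and consults W only at free variables of its term.*

*b) If W > K : T, then T is over W.*

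*c) For U over W, we have W ⟹ C : U if and only if Δ ⊩ C ⇐ U for some finite well-formed Δ ⊆ W⁺ in which U is well formed.*

*Proof.* Part a) follows by induction, since the rules are syntax-directed. The rules for meta-objects and LF goals are the typing rules of contextual LF, with lookups in Δ replaced by focus judgments. This gives the "if" direction of c).

We prove b) and the other direction together, by induction on derivations. Finitely many well-formed meta-contexts in W⁺ can be merged: concatenate them and omit repeated names, whose types agree by a).

A derivation of W ⟹ C : U makes finitely many lookups K:U′. By induction each U′ is over W, so each K:U′ belongs to a finite well-formed meta-context in W⁺. Merge these with one for U.

For b), the cases hyp and ΣL₁ are immediate. In ΠL and ΣL₂, substitution for a program variable does nothing. Substitution for a contextual variable preserves well-formedness by (L2), using c) for ΠL and the declaration K.1:U for ΣL₂. ∎

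By a), derivations admit weakening and removal of unused declarations. By c), the properties (L1)–(L3) apply with names as variables. In particular, every name occurring in a derivable meta-object belongs to W⁺.

Define the *inlining* of normal and neutral programs by ‖C‖ = C and

‖let ⟨z,y⟩ = R in N‖ = ‖N‖{K.1/z, K.2/y}, where K = ‖R‖.

It commutes with all other constructs. Braces denote capture-avoiding textual replacement, which also acts inside names.

A *naming* ρ of Θ in W assigns to each z:T in Θ a focus term with W > ρ(z) : Tρ. Here tρ denotes textual replacement in t.

**Lemma 4 (Inlining).** *Let ρ be a naming of Θ in W. If Θ ⊢ n : T is normal, then W ⟹ ‖n‖ρ : Tρ. If Θ ⊢ R : τ is neutral, then W > ‖R‖ρ : τρ.*

*Proof.* By induction on n and R. For a meta-object, ρ is a well-typed renaming, so (L2) and Lemma 3c apply. For λz.N, extend W by z:Tρ and ρ by z/z. Applications and pairs use ([C/z]τ)ρ = \[Cρ/z](τρ) when z is contextual. Variables, () and neutral programs at atomic type are immediate.

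For let ⟨z,y⟩ = R in N, induction gives W > K : (Σz:T.τ)ρ, where K = ‖R‖ρ. By ΣL₁ and ΣL₂, the map (ρ, K.1/z, K.2/y) is a naming of Θ,z:T,y:τ. Apply the induction hypothesis to N, whose type does not mention z. ∎

A *call* of a term t is a focus term K such that K.1 or K.2 occurs in t, possibly within a name. The call is *ready* if none of its free variables is bound by an abstraction of t. A focus term is *flat* if it has no ready call. A smallest ready call of any term is flat.

**Lemma 5 (Hoisting).**

*a) If Θ > K : τ and K is flat, then τ is ordinary and K = ‖R‖ for a neutral Θ ⊢ R : τ.*

*b) If Θ ⟹ V : τ and τ is ordinary, then V = ‖N‖ for a normal Θ ⊢ N : τ.*

*Proof.* We use induction on the size of the term, for all Θ, proving a) before b) at each size.

a) A projection on the spine of K would give a ready call, so K = y v₁…vₖ. A compound name in a meta-object vᵢ would also give a ready call. These arguments are therefore ordinary, and so are all types along the spine. By (L1) the meta-object arguments are well typed in Θ. Apply b) to the other arguments.

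b) Suppose first that V has no ready call. If V is a focus term, use a). The case () is trivial. If V = λz.V₀, use induction in the ordinary context Θ,z:T. If V is a pair, its first component is ordinary whenever it is a meta-object. Hence both components have ordinary types, and induction applies.

Otherwise let K be the leftmost among the smallest ready calls of V. It has a Σ-type in the world where it occurs, and hence in Θ by Lemma 3. By a), this type Σz:T.τ′ is ordinary and K = ‖R‖. Take z and y fresh, and let α replace every K.1 by z and every K.2 by y.

We claim that α maps each derivation in a world Θ,W′ to a derivation in Θ,z:T,y:τ′,αW′. On types and meta-objects, α is a renaming of contextual variables. It therefore commutes with LF substitution. It also commutes with instantiation of a type's bound variables, since these never occur inside names. So each rule instance is mapped to an instance of the same rule, except those concluding

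K.1 : T  or  K.2 : [K.1/z]τ′.

Their conclusions become z : T and y : τ′, which hold by hyp. This proves the claim.

Thus Θ,z:T,y:τ′ ⟹ αV : τ. Since αV is smaller than V, induction gives αV = ‖N₀‖. Put N = let ⟨z,y⟩ = R in N₀. Then ‖N‖ = (αV){K.1/z, K.2/y} = V. ∎

The next lemma adapts Friedman's completeness argument [8], using the reflection map of normalization by evaluation [3].

**Lemma 6 (Separation).** *For each Θ there are a model and an environment γ₀ such that, for normal N and N′ of the same type in Θ, ⟦N⟧γ₀ = ⟦N′⟧γ₀ implies ‖N‖ = ‖N′‖. In particular, N ≡ N′ implies ‖N‖ = ‖N′‖.*

*Proof.* Let W₀ = Θ, and let Wᵢ₊₁ add one fresh variable for each classifier over Wᵢ. Let Ω be the union. A judgment in an infinite world means a judgment in some finite subworld. Every classifier over Ω has infinitely many variables in Ω.

Take D = Ω⁺, which Lemma 3 permits. Interpret each atomic type by the set of its focus terms in Ω.

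By recursion on |T| we define a value ↑K ∈ ⟦T⟧ for each Ω > K : T, and a relation s ↓ v between values s ∈ ⟦T⟧ and terms with Ω ⟹ v : T. At the same time we check that s determines v.

- At a meta-type, ↑K is the object generated by the name K. At an atomic type, ↑K = K. In both cases ↓ is equality.
- At 1, ↑K is the only value, and it is related to ().
- At Σz:T′.τ, put ↑K = (↑K.1, ↑K.2). Let (s,s′) ↓ ⟨v,V⟩ mean s ↓ v and s′ ↓ V.
- At Πz:T′.τ, let f ↓ λz.V mean that f(↑w) ↓ V{w/z} for every variable w:T′ in Ω. Put (↑K)(s) = ↑(K v) if s ↓ v. If there is no such v, put (↑K)(s) = ↑w for a chosen variable w of type [s/z]τ.

Only the last clause needs an argument for uniqueness. If f is related to both λz.V and λz.V′, choose w:T′ occurring in neither. By induction V{w/z} = V′{w/z}, so V = V′.

Let ρ be a naming in Ω of any ordinary context, and put γ(z) = ↑ρ(z). On contextual variables γ acts as the renaming ρ. We claim that for normal n and neutral R in that context,

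⟦n⟧γ ↓ ‖n‖ρ  and  ⟦R⟧γ = ↑(‖R‖ρ).

The terms on the right are derivable by Lemma 4. We use induction on n and R, for all ρ.

- Meta-objects follow from (L3). Variables, (), pairs and neutral programs at atomic type follow directly from the definitions and induction.
- For R n, induction gives ⟦R⟧γ = ↑(‖R‖ρ) and ⟦n⟧γ ↓ ‖n‖ρ. Apply the definition of ↑ at Π.
- For λz.N and any variable w of the domain, apply induction to N with the naming (ρ, w/z).
- For let ⟨z,y⟩ = R in N, put K = ‖R‖ρ. Then ⟦R⟧γ = (↑K.1, ↑K.2), so induction applies to N with (ρ, K.1/z, K.2/y).

Let γ₀ come from the identity naming of Θ. Then ⟦N⟧γ₀ ↓ ‖N‖, so ⟦N⟧γ₀ determines ‖N‖. ∎

It remains to prove the converse. Call a let *dead* if neither of its variables occurs in its body. By Lemma 1, dead lets can be deleted. We also need an observation on textual replacement.

(∗) Each call of t{K₀.1/z, K₀.2/y} is an inserted copy of K₀, a call inside such a copy, or the image of a call K′ of t. In the last case, either K′ mentions neither z nor y and is unchanged, or its image has K₀ as a ready call and is not flat.

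**Lemma 7 (Origin of calls).** *Let N be a normal or neutral program without dead lets.*

*a) N and ‖N‖ have the same free variables.*

*b) If K is a flat call of ‖N‖ and no free variable of K is bound in N, then some let in N has a scrutinee R with ‖R‖ = K.*

*Proof.* By induction on N. The only case that is not immediate is let ⟨z,y⟩ = R₀ in N₀.

For a), one of z and y occurs in N₀, hence in ‖N₀‖. Replacing them introduces exactly the free variables of R₀.

For b), apply (∗) with K₀ = ‖R₀‖. If K = K₀, take this let. If K is a call of K₀, use induction on R₀. Otherwise flatness makes K an unchanged call of ‖N₀‖, and we use induction on N₀. ∎

**Lemma 8 (Faithfulness).** *If N and N′ are normal programs of type τ in Θ and ‖N‖ = ‖N′‖, then N ≡ N′.*

*Proof.* Measure a program by its number of constructors, counting each meta-object as one. We use induction on the sum m of the sizes of N and N′, for all Θ and τ. We first note:

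(†) Neutral programs R and R′ in Θ with ‖R‖ = ‖R′‖ and total size at most m have the same type and are equivalent.

Indeed, they have the same head and the same meta-object arguments. Their other arguments thus have matching types and equal inlinings, and are equivalent by induction.

If N or N′ has a dead let, delete it and use induction. So assume there are none. If neither program begins with a let, both have the outer form determined by τ. We conclude by (†), or by induction on the components and congruence. In a pair, first components that are meta-objects are equal, so the second components have the same type.

Now suppose one of them begins with a let. By Lemma 7a, the common inlining V has a ready call. Let K be a smallest one, so that K is flat. Lemma 7 gives scrutinees R in N and R′ in N′ whose inlinings are K and whose free variables lie in Θ. By (†), they have the same type and R ≡ R′. Lemma 1 then gives

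N ≡ let ⟨z,y⟩ = R in N₁  and  N′ ≡ let ⟨z,y⟩ = R in N₁′,

where N₁ and N₁′ are normal and smaller than N and N′ respectively. Choose normal N₁ and N₁′ of least size satisfying these equations. They have no dead lets.

We claim that K is not a call of ‖N₁‖. Otherwise Lemma 7 gives a scrutinee R₁ in N₁, typed in Θ, with ‖R₁‖ = K. The total size of R₁ and R′ is below m, so R₁ ≡ R′ ≡ R. Replace R₁ by R and merge its let with the outer one by Lemma 1. This makes N₁ smaller, a contradiction. The same argument, comparing with R, applies to N₁′.

By Lemma 6,

‖N₁‖{K.1/z, K.2/y} = V = ‖N₁′‖{K.1/z, K.2/y}.

By (∗) and the claim, the only occurrences of K.1 and K.2 on either side are the inserted ones. Replacing them by z and y gives ‖N₁‖ = ‖N₁′‖. Induction yields N₁ ≡ N₁′, and hence N ≡ N′. ∎

*Proof of Theorems 1 and 2.* Let hoist(V) be the program constructed in Lemma 5b. This proves Theorem 1, and ‖hoist(V)‖ = V.

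Given E, compute a normal N ≡ E by Lemma 2 and put V = ‖N‖. Lemma 4 with the identity naming derives Θ ⟹ V : τ, and Lemma 8 gives hoist(V) ≡ N. This proves Theorem 2a.

If hoist(V) and hoist(V′) have the same denotation in the model of Lemma 6, then V = V′, and the derivations coincide by Lemma 3a. This proves c). Part b) follows because equivalent programs have equal denotations. ∎

## 3 Proof search

### 3.1 Example

We return to Section 2.1. The right rules introduce M, M′ and the premises s and h, and reach the LF goal `halts M`. Backchaining on `halts/m` and `sstep` leaves the goals `step M M'`, `steps M' L` and `val L`, for some L.

The first is closed by s.1. The second matches a conclusion of `inv`, whose premise is proved by box h.1. Write K = inv M′ (box h.1). Matching determines L = K.1, and the third goal matches the other conclusion of the same call. The proof term is

```
λM.λM'.λs.λh. box (halts/m (sstep s.1 K.2.1.1) K.2.2.1)
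```

Up to the order of independent lets, hoisting turns it into

```
λM.λM'.λs.λh.
  let box X = s in  let box H = h in
  let ⟨L,p⟩ = inv M' (box H) in  let ⟨q,r⟩ = p in
  let box Y = q in  let box Z = r in
  box (halts/m (sstep X Y) Z)
```

The search never had to choose the position or order of these lets.

### 3.2 Evaluation

We first recover the completeness result of [25], under the conventions of Section 2.2.1.

**Corollary 1.** *A core sequent has a program if and only if it has a goal-directed derivation, if and only if it has a derivation in the focusing calculus of [25].*

*Proof.* The first equivalence follows from Theorems 1 and 2. The rules of their focusing calculus preserve the existence of programs.

Conversely, take hoist(V) and use Lemma 1 to move lets at function types under the following abstractions. The program, and each program argument within it, is then a sequence of abstractions, followed by lets, followed by a box. The abstractions form their right phase. Their left phase opens all boxed assumptions, which accounts for the lets whose scrutinee is a variable. Every other let is a focus ending in blur. The final box is their level rule followed by LF typing. ∎

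The proof terms of their sequent calculus are programs, after η-expansion of LF terms. So every sequent it derives has a derivation in both calculi.

The two search spaces differ considerably. Take LF constants e : a and c : b₁ → … → bₙ → p, assumptions yᵢ : ⌈a⌉ → ⌈bᵢ⌉ for 1 ≤ i ≤ n, and the goal ⌈p⌉. In Figure 1 each atomic goal has exactly one possible head. In the calculus of [25], any yᵢ can be applied before the level rule, any number of times.

| | Calculus of [25] | Figure 1 |
|---|---|---|
| Derivations using each yᵢ once | at least n! | 1 |
| All derivations | infinitely many | 1 |
| Search when c is removed | at least nᵏ sequences of k forward steps | fails at the first atomic goal |

*Table 1: The two calculi on n ≥ 1 independent lemmas.*

There is a cost: inlining copies calls, so a derivation written as a tree can be exponentially larger than a program with lets. Provability also remains undecidable, as it is for LF.

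Further reasoning principles can be supplied as axioms.

**Corollary 2.** *Let Ax be any set of closed ordinary types. A type has a program from Θ and Ax if and only if it has a goal-directed derivation with the members of Ax as additional assumptions.*

*Proof.* A program or derivation uses finitely many members of Ax. Add these to Θ and apply Theorems 1 and 2. ∎

This covers constructors of recursive types, inversion principles such as `inv`, and instances of induction principles. It gives no method for choosing an induction invariant, and ≡ includes no computation rules for the axioms.

Finally, uniqueness cannot survive even the simplest case analysis. Add an empty type 0, programs abort E of every type for E : 0, and the η-law F ≡ abort E whenever E : 0 in the current context. This models case analysis on a family without constructors.

**Theorem 3 (Limit of uniqueness).** *In this extension there is a signature for which no recursively enumerable set of typed programs contains exactly one member of every ≡-class.*

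*Proof.* The relation ≡ is recursively enumerable. Given such a set, we could decide ≡ by searching for the representatives of two programs and comparing them.

Fix a two-counter machine with undecidable halting problem [15]. Declare LF numerals, a family over two numerals for each state, and constants for the transitions and the halting state. The closed atomic type P of a configuration then has a closed inhabitant exactly when the machine halts from it. Also declare a separate type with two constants t and f.

Consider box t and box f in the context y : ⌈P⌉ → 0. If P has a closed inhabitant M, both are equivalent to abort (y (box M)).

Otherwise take the model over the empty meta-context, with ⟦0⟧ = ∅. The new law is valid, because a context proving 0 has no environment. Since ⟦⌈P⌉⟧ is empty, the empty function interprets y, and the two programs have different denotations. So they are equivalent exactly when the machine halts, and ≡ is undecidable. ∎

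## 4 Related work

### 4.1 Contextual and modal type theories

The closest work is that of Schwartzentruber and Pientka [25], whose full proofs, including cut admissibility, are in [24]. Their theorems concern provability in the core. They also provide an implemented tactic and case studies, whereas our calculus has not been implemented.

The idea of placing computations inside LF objects comes from Cocon [21], and our rule meta is a focused form of its unboxing rule. Cocon is a richer theory whose types may depend on arbitrary computations. We use embedded computations only during search, and prove that they add no theorems or programs to the let-based logic and identify no inequivalent programs.

Davies and Pfenning [6] translate between the let-box and unbox presentations of simply typed S4. Valliappan, Ruch and Tomé Cortiñas [26] prove normalization for simply typed calculi with unboxing. In those settings an unboxed value cannot occur in a type.

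### 4.2 General proof search

Goal-directed proofs are due to Miller, Nadathur, Pfenning and Scedrov [14], and focusing to Andreoli [1]. Hereditary Harrop clauses exclude existential conclusions. We admit them by using the projections of Howard's strong existential [12]. A name K.1 acts as a Skolem term that also records the proofs of its premises. Baaz and Iemhoff [2] study a different form of intuitionistic Skolemization, based on an existence predicate. Dowek [7] and Norman and Avigad [17] give complete inhabitation procedures for dependent type theories, which would be natural starting points for an implementation.

Canonical proofs for positive connectives have been obtained by maximal multi-focusing [5] and by saturation [23, 22]. Saturation handles simply typed sums by performing forward steps as early as possible, and gives representatives up to invertible commuting conversions. Our logic has dependent types but no sums, which lets us remove forward steps and obtain syntactic uniqueness. Scherer [22] decides equivalence with the empty type for simple types, and the proof of Theorem 3 shows that this fails over LF.

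Moving, merging and deleting eliminations, as in Lemma 1, is a technique from the work of Ghani [10] and Lindley [13] on sums.

## 5 Conclusion

We have shown that the core logic of Beluga, extended with products and existential types, needs no forward reasoning. Backchaining across the two levels derives every program exactly once up to βη-equivalence, and hoisting returns the result to the let-based language.

The proofs depend on contextual LF only through its syntax-directed typing rules and (L1)–(L3). They therefore carry over to any extension by block schemas, parameter variables or substitution variables that retains these properties. The next step is an implementation with unification over compound names and sharing of repeated calls. It also remains to integrate case splitting and the choice of induction invariants, within the limit set by Theorem 3.
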